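# A Sharp Convergence Threshold for Optimally Conditioned Quasi-Newton Updates with Exact Line Searches

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimally conditioned quasi-Newton updates form a family, found by Hu and Storey, in which $n-2$ scaling factors and the directions to which they apply are free. We ask which choices give a convergent method when the line searches are exact. For $n\ge4$ some choices make the iterates converge to a non-stationary point of a strictly convex quadratic. In sufficiently high dimension this can happen with every update arbitrarily close, in relative terms, to the BFGS update. Suppose, however, that no scaling factor is less than the ratio of successive values of $g^THg$. Then, whatever the directions, $\liminf\|g_k\|=0$ on every convex function that is bounded below and has a Lipschitz gradient. For $n\ge5$ this lower bound cannot be multiplied by any constant less than one.

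**Keywords.** Quasi-Newton updates, optimal conditioning, column scaling, global convergence, quadratic termination.

**AMS (MOS) subject classifications:** 65K05, 90C53.

## 1. Introduction

Our concern is the minimization of a continuously differentiable function $f$ on $\mathbb R^n$, $n\ge2$. A quasi-Newton iteration moves from $x$ to

$$x^+=x+\delta,\qquad \delta=-\alpha Hg,$$

where $g=\nabla f(x)$, $\alpha>0$ and $H$ is symmetric positive definite. It then replaces $H$ by a symmetric positive definite $H^+$ with $H^+\gamma=\delta$, where $\gamma=g^+-g$. Assuming $\delta^T\gamma>0$, we write

$$b=\frac{\gamma^TH\gamma}{\delta^T\gamma},\qquad h=\frac{\delta^TH^{-1}\delta}{\delta^T\gamma},\qquad \sigma=\sqrt{1-\frac1{bh}},\qquad \xi_\pm=h(1\pm\sigma). \tag{1.1}$$

Davidon (1975) and Oren and Spedicato (1976) proposed choosing $H^+$, among updates of Broyden type, to minimize the condition number of $H^{-1/2}H^+H^{-1/2}$. Hu and Storey (1991, Theorem 3.1 and formula (5.10)) solved this problem with no restriction on the form of $H^+$. The minimum is $K^*=(1+\sigma)/(1-\sigma)$, and the minimizers are

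$$H^+=\frac{\delta\delta^T}{\delta^T\gamma}+h\,z_2z_2^T+\sum_{i=3}^n\xi_i\,z_iz_i^T, \tag{1.2}$$

$$\xi_-\le\xi_i\le\xi_+,\qquad i=3,\dots,n. \tag{1.3}$$

Here $z_1,\dots,z_n$ are any vectors such that $H=\sum z_iz_i^T$, $z_1$ is parallel to $H\gamma$, and $\delta$ lies in the span of $z_1$ and $z_2$.

Equal factors $\xi_i$ give a self-scaling Broyden update. Unequal factors give updates of higher rank, which depend on the choice of $z_3,\dots,z_n$. Hu and Storey proved quadratic termination for one choice, made by Givens rotations. They also observed that small factors were more troublesome in floating point arithmetic than large ones. We ask what can be said of the family itself: which of its members give a convergent method?

Existing convergence theory is mainly for updates of rank two. Powell (1971) treated DFP with exact line searches on uniformly convex functions. Inexact searches on convex functions were treated by Powell (1976) for BFGS, by Byrd, Nocedal and Yuan (1987) for the restricted Broyden class without DFP, and by Nocedal and Yuan (1993) and Al-Baali (1998) for certain self-scaling updates. The closest work on unequal factors that we know is that of Siegel (1994). He showed that one column scaling of BFGS can converge only linearly on a quadratic with Wolfe searches, and that another converges globally and superlinearly.

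For quadratics and exact searches, Kolda, O'Leary and Nazareth (1998) and Forsgren and Odland (2018) gave conditions under which a quasi-Newton method reproduces conjugate gradients. Knyazev and Lashuk (2007) showed that variable preconditioning can slow conjugate gradients to the steepest descent rate. The well-known examples of outright failure are not quadratic. Those of Dai (2002) and Mascarenhas (2004) for BFGS are nonconvex, and that of Liu et al. (2026) for DFP uses inexact searches and a varying Hessian.

In this paper we show that, with exact line searches, the question is decided by the condition

$$\xi_i\ \ge\ \kappa\Big(h-\frac1b\Big)=\kappa h\sigma^2,\qquad i=3,\dots,n, \tag{1.4}$$

and that the critical value is $\kappa=1$. For such searches $h-1/b$ equals $g^{+T}H^+g^+/g^THg$.

In Section 3 we prove that (1.4) with $\kappa=1$ gives $\min_{k\le m}\|g_k\|^2=O(1/m)$ on convex functions that are bounded below and have a Lipschitz gradient. This holds for every choice of the $z_i$. If also $\kappa>1$ and $f$ is strongly convex, the convergence is R-linear.

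In Section 4 we construct sequences of optimally conditioned updates whose iterates converge to a non-stationary point of a strictly convex quadratic. They exist if and only if $n\ge4$, and can start from a matrix arbitrarily close to the inverse Hessian. For $n\ge5$ there are examples satisfying (1.4) with any given $\kappa<1$. For large $n$ there are examples in which every update is within any given relative distance of the BFGS update. These examples use the freedom in the $z_i$, and are not generated by the Givens algorithm.

Section 5 deals with implementation and with sufficiently accurate inexact searches.

## 2. Preliminary Results

By a *run* we mean an infinite sequence $(x_k,H_k)$, $k\ge0$, generated as above, with $g_k\ne0$ and with every update satisfying (1.2) and (1.3). The run is *exact* if $g_{k+1}^T\delta_k=0$ for all $k$. Norms are Euclidean.

Following the trace of $H^{-1}$ together with $g^THg$ is an idea of Powell (1971), and comparing a trace with a determinant is an idea of Powell (1976). We apply both to the normalized matrix

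$$A=(g^THg)\,H^{-1},\qquad\text{and write}\qquad R=\operatorname{tr}A-\|g\|^2 .$$

We also put

$$r=\frac{g^{+T}\delta}{g^T\delta}<1,\qquad \tilde\gamma=\frac{\gamma}{1-r},\qquad c=\sqrt{1-\sigma^2}=\frac1{\sqrt{bh}} .$$

**Lemma 2.1**

At any step of a run, $h=\alpha/(1-r)$ and

$$g^{+T}H^+g^+=h(r^2+\sigma^2)\,g^THg. \tag{2.1}$$

There are vectors $w,y_3,\dots,y_n$, with $\sigma w=c(g+\tilde\gamma)$, such that

$$R=\|w\|^2+\sum_{i=3}^n\|y_i\|^2,\qquad R^+=\Big\|\sigma\tilde\gamma+\frac rc\,w\Big\|^2+\sum_{i=3}^n\theta_i\|y_i\|^2, \tag{2.2}$$

where $\theta_i=h(r^2+\sigma^2)/\xi_i$. Moreover

$$\frac{\det A^+}{\det A}\ \ge\ \frac{\sigma^{2n}}{2^{n-2}c^2}. \tag{2.3}$$

*Proof*

Let $N=g^THg$. Then $\delta^T\gamma=\alpha(1-r)N$, which gives

$$h=\frac{\alpha}{1-r},\qquad \tilde\gamma^TH\tilde\gamma=\frac N{c^2},\qquad g^TH\tilde\gamma=-N.$$

Put $y_i=\sqrt N\,H^{-1}z_i$ for $1\le i\le n$. Then $A=\sum y_iy_i^T$, and the $y_i$ are orthonormal in the inner product defined by $H/N$. The vector $y_1$ is parallel to $\gamma$, and $g$ lies in the span of $y_1$ and $y_2$. After changing the signs of $z_1$ and $z_2$ if necessary, we therefore have

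$$y_1=c\tilde\gamma,\qquad g=-cy_1+\sigma y_2 .$$

Let $w=\sigma y_1+cy_2$. Then $\sigma w=cg+y_1=c(g+\tilde\gamma)$. Also $y_1y_1^T+y_2y_2^T=gg^T+ww^T$, which proves the first formula in (2.2).

We have $z_2^Tg^+=z_2^Tg=\sigma\sqrt N$ and $z_i^Tg^+=0$ for $i\ge3$. Since $(\delta^Tg^+)^2/\delta^T\gamma=hr^2N$, (2.1) follows from (1.2).

The first term of (1.2) equals $h(cz_1-\sigma z_2)(cz_1-\sigma z_2)^T$. The basis dual to $cz_1-\sigma z_2,\ z_2,\dots,z_n$ consists of $y_1/c,\ w/c,\ y_3,\dots,y_n$, each divided by $\sqrt N$. Inverting (1.2) and using (2.1), we obtain

$$A^+=\frac{r^2+\sigma^2}{c^2}\,(y_1y_1^T+ww^T)+\sum_{i=3}^n\theta_i\,y_iy_i^T. \tag{2.4}$$

Now $g^+=g+(1-r)\tilde\gamma=(\sigma w-ry_1)/c$. So the first term of (2.4) is $g^+g^{+T}+vv^T$ with $v=(\sigma y_1+rw)/c$, which proves the second formula in (2.2).

Finally, (2.4) gives $\det A^+/\det A=(r^2+\sigma^2)^2c^{-2}\prod\theta_i$. Since $\xi_i\le2h$, we have $\theta_i\ge\sigma^2/2$, and (2.3) follows. $\square$

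In an exact run $\sigma w=cg^+\ne0$, so $\sigma>0$. With $t=c^2/\sigma^2$ and $Y=\sum_{i\ge3}\|y_i\|^2$, (2.2) becomes

$$R=t\|g^+\|^2+Y,\qquad R^+=\sigma^2\|\gamma\|^2+\sum_{i=3}^n\frac{h\sigma^2}{\xi_i}\|y_i\|^2. \tag{2.5}$$

The next lemma shows that $t$ cannot be small on average unless $\det A$ grows exponentially.

**Lemma 2.2**

In an exact run, if $m\ge1$ and $\det A_m\le2^m\det A_0$, then

$$\prod_{k<m}(1+t_k)\ge(1+2^{-n})^m\qquad\text{and}\qquad\sum_{k<m}t_k\ge2^{-n}m .$$

*Proof*

Since $\sigma^2=1/(1+t)$, the right side of (2.3) is $[2^{n-2}t(1+t)^{n-1}]^{-1}$. Hence

$$\prod_{k<m}t_k(1+t_k)^{n-1}\ge2^{(1-n)m}.$$

Let $1+\bar t$ be the geometric mean of the numbers $1+t_k$. The geometric mean is superadditive, so that of the $t_k$ is at most $\bar t$. Thus $\bar t(1+\bar t)^{n-1}\ge2^{1-n}$. As $(1+2^{-n})^{n-1}<2$, this forces $\bar t>2^{-n}$, which is the first assertion. The second follows from the arithmetic-geometric mean inequality. $\square$

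## 3. A Convergent Subfamily

We use the following standard inequality (Nesterov, 2004, Theorem 2.1.5). If $f$ is convex on $\mathbb R^n$ and $\nabla f$ has Lipschitz constant $L$, then

$$f(x')\ge f(x)+\nabla f(x)^T(x'-x)+\frac1{2L}\|\nabla f(x')-\nabla f(x)\|^2. \tag{3.1}$$

**Theorem 3.1**

Suppose that every step of an exact run satisfies (1.4) with a fixed $\kappa\ge1$.

(i) If $\gamma_k\to0$, then $\liminf\|g_k\|=0$. Convexity is not required here.

(ii) Let $f$ be convex, with $f^*=\inf f>-\infty$, and let $\nabla f$ have Lipschitz constant $L$. Put

$$\Phi_0=R_0+2L(f(x_0)-f^*),\qquad m_0=\max\Big\{1,\ \log_2\frac{(\Phi_0/n)^n}{\det A_0}\Big\}.$$

Then

$$\min_{1\le k\le m}\|g_k\|^2\le\frac{2^n\Phi_0}{m},\qquad m\ge m_0 .$$

(iii) If in addition $\kappa>1$ and $f$ is strongly convex with modulus $\mu$, then

$$f(x_m)-f^*\le\frac{\Phi_0}{2L}\,(1+2^{-n})^{-m/C},\qquad m\ge m_0,$$

where $C=\max\{L/\mu,\ 2\kappa/(\kappa-1)\}$.

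*Proof*

By (1.4) and (2.5),

$$R_{k+1}\le R_k+\sigma_k^2\|\gamma_k\|^2-t_k\|g_{k+1}\|^2-(1-1/\kappa)Y_k. \tag{3.2}$$

(i) Summing (3.2) gives

$$R_m+\sum_{k<m}t_k\|g_{k+1}\|^2\le R_0+\sum_{k<m}\|\gamma_k\|^2=o(m).$$

Also $\|g_m\|=o(m)$. Hence $\det A_m\le(\operatorname{tr}A_m/n)^n$ grows at most polynomially, and Lemma 2.2 applies for all large $m$. As $R_m\ge0$, we obtain $2^{-n}m\min_{k\le m}\|g_k\|^2=o(m)$. No $g_k$ is zero, so $\liminf\|g_k\|=0$.

(ii) Let $e_k=f(x_k)-f^*$ and $\Phi_k=R_k+2Le_k$. Since $g_{k+1}^T\delta_k=0$, (3.1) with $x=x_{k+1}$ and $x'=x_k$ gives $\|\gamma_k\|^2\le2L(e_k-e_{k+1})$. Therefore, by (3.2),

$$\Phi_k-\Phi_{k+1}\ \ge\ c_k^2\|\gamma_k\|^2+t_k\|g_{k+1}\|^2+(1-1/\kappa)Y_k. \tag{3.3}$$

From $f^*\le f(x_k-g_k/L)$ we have $\|g_k\|^2\le2Le_k$. So $\operatorname{tr}A_m\le\Phi_m\le\Phi_0$, and Lemma 2.2 applies for $m\ge m_0$. Summing (3.3) gives $\sum_{k<m}t_k\|g_{k+1}\|^2\le\Phi_0$, and the bound follows.

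(iii) By (1.3), $t\,h\sigma^2/\xi_i\le c^2/(1-\sigma)\le2$. Strong convexity gives $2\mu e_{k+1}\le\|g_{k+1}\|^2$. Hence, by (2.5) and (3.3),

$$t_k\Phi_{k+1}\le c_k^2\|\gamma_k\|^2+2Y_k+\frac L\mu\,t_k\|g_{k+1}\|^2\le C(\Phi_k-\Phi_{k+1}).$$

Thus $\Phi_{k+1}\le\Phi_k/(1+t_k/C)\le\Phi_k(1+t_k)^{-1/C}$. Lemma 2.2 and the inequality $2Le_m\le\Phi_m$ complete the proof. $\square$

Let $\sigma_*=(\sqrt5-1)/2$, the positive root of $\sigma^2=1-\sigma$. Then

$$\xi_-\ge h-\frac1b\iff\sigma\le\sigma_*\iff K^*\le2+\sqrt5. \tag{3.4}$$

**Corollary 3.1**

Let $f$ be as in Theorem 3.1(ii). Any exact run in which $K_k^*\le2+\sqrt5$ for all $k$ satisfies $\min_{1\le k\le m}\|g_k\|^2\le\Phi_0/m$ for every $m\ge1$.

*Proof*

By (3.4), condition (1.4) holds with $\kappa=1$. Also $t_k\ge1$, since $\sigma_*^2<1/2$. Now sum (3.3). $\square$

**Note 3.1** If all $\xi_i\le h$, the factor $2^{n-2}$ can be dropped from (2.3). The proof of Lemma 2.2 then gives $\bar t(1+\bar t)^{n-1}\ge1/2$, so $\bar t>1/(2n)$. In this case $2^n$ can be replaced by $2n$ throughout Theorem 3.1.

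## 4. Failure on Quadratic Functions

A change of variables $x\to Tx$ takes $H$ to $THT^T$ and $z_i$ to $Tz_i$, and leaves $b$, $h$ and the $\xi_i$ unchanged. To study strictly convex quadratics it is therefore enough to take

$$f(x)=\tfrac12\|x\|^2,$$

as we do throughout this section. Then $g=x$ and $\gamma=\delta$. By rotation and scaling, the starting point of any example can be moved to any nonzero point. We say that a run *fails* if $x_k$ converges to a nonzero limit.

**Lemma 4.1**

With exact line searches and updates (1.2), any three consecutive steps are mutually orthogonal, and are orthogonal to the iterate that follows them. If $n\le3$, the minimizer is reached in at most $n$ steps.

*Proof*

We have $H_{k+1}\delta_k=\delta_k$ and $x_{k+1}^T\delta_k=0$, so $\delta_{k+1}^T\delta_k=0$. By (1.2), and because $z_i^Tg^+=0$ for $i\ge3$, the step $\delta_{k+2}$ is a combination of $\delta_{k+1}$ and $H_{k+1}\delta_{k+1}$. Both are orthogonal to $\delta_k$. It follows that $\delta_{k+2}$, $x_{k+2}$ and $x_{k+3}$ are all orthogonal to $\delta_k$. For $n\le3$, the point $x_n$ is thus orthogonal to $n$ independent steps, unless the minimizer was reached earlier. $\square$

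For $n\ge4$ we prescribe the errors first, then the steps, and only then the matrices. Working backwards in this way follows Greenbaum, Pták and Strakoš (1996) and Knyazev and Lashuk (2007).

Let $F_0>F_1>\cdots$ be positive numbers, and put

$$s_k=\frac{F_{k+1}}{F_k},\qquad \lambda_k=\frac{F_{k+1}-F_{k+2}}{F_k-F_{k+1}}=\frac{s_k(1-s_{k+1})}{1-s_k}.$$

Start with orthonormal vectors $u_{-1},u_0,\hat x_1$. Given orthonormal $u_{k-1},u_k,\hat x_{k+1}$, let $V_k$ be their orthogonal complement. Choose a unit vector $q_k\in V_k$ and define

$$u_{k+1}=\sqrt{1-s_{k+1}}\,\hat x_{k+1}+\sqrt{s_{k+1}}\,q_k,\qquad \hat x_{k+2}=\sqrt{s_{k+1}}\,\hat x_{k+1}-\sqrt{1-s_{k+1}}\,q_k. \tag{4.1}$$

Set $x_k=\sqrt{F_k}\,\hat x_k$ for $k\ge1$ and $x_0=x_1+\sqrt{F_0-F_1}\,u_0$. Then, for all $k\ge0$,

$$\|x_k\|^2=F_k,\qquad x_k-x_{k+1}=\sqrt{F_k-F_{k+1}}\;u_k. \tag{4.2}$$

The orthogonal complement $W_k$ of $u_k$ and $x_{k+1}$ has the two orthogonal decompositions

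$$W_k=\operatorname{span}(u_{k-1})\oplus V_k=\operatorname{span}(q_k)\oplus V_{k+1}. \tag{4.3}$$

Put $\ell_k=u_{k+1}-\sqrt{\lambda_k}\,u_k$. Substituting (4.1) and using the second formula for $\lambda_{k+1}$, we find

$$\ell_{k+1}=\sqrt{s_{k+2}}\;q_{k+1}-\sqrt{\lambda_{k+1}/s_{k+1}}\;q_k. \tag{4.4}$$

Finally, choose $h_0>0$, numbers $\sigma_k\in(0,1)$, and symmetric positive semidefinite matrices $S_k$ with range $V_k$. Define

$$h_{k+1}=\frac{\lambda_k}{\sigma_k^2},\qquad a_k=\frac{\sigma_k^2}{(1-\sigma_k^2)h_k\lambda_k},$$

$$H_k=u_{k-1}u_{k-1}^T+h_k^{-1}u_ku_k^T+a_k\ell_k\ell_k^T+S_k. \tag{4.5}$$

**Lemma 4.2**

The matrices (4.5) are positive definite, and an exact search from $x_k$ along $-H_kx_k$ gives $x_{k+1}$. At this step the quantities $h$ and $\sigma$ of (1.1) equal $h_k$ and $\sigma_k$. The matrix $H_{k+1}$ has the form (1.2), where $\xi_3,\dots,\xi_n$ are the eigenvalues of the pencil $Q_k-\xi P_k$ on $W_k$, with

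$$P_k=u_{k-1}u_{k-1}^T+S_k,\qquad Q_k=a_{k+1}\ell_{k+1}\ell_{k+1}^T+S_{k+1}.$$

Thus $(x_k,H_k)$ is an exact run whenever these eigenvalues satisfy (1.3) for every $k$.

*Proof*

The matrix $H_k$ is positive definite because $\ell_k^T\hat x_{k+1}\ne0$. By (4.2), $x_k$ is orthogonal to $u_{k-1}$, $\ell_k$ and $V_k$, so $x_{k+1}=x_k-h_kH_kx_k$. The search is exact since $x_{k+1}^Tu_k=0$. Hence $h=\alpha=h_k$. Also

$$b=u_k^TH_ku_k=h_k^{-1}+a_k\lambda_k=\frac1{h_k(1-\sigma_k^2)},$$

so $\sigma=\sigma_k$.

The two middle terms of (4.5) act in the plane of $u_k$ and $u_{k+1}$, where their sum has determinant $a_k/h_k$. Its Cholesky factorization is $z_1z_1^T+z_2z_2^T$, with

$$z_1=\frac{H_ku_k}{\sqrt b},\qquad z_2=\sqrt{\frac{a_k}{h_kb}}\;u_{k+1}.$$

Consequently

$$\frac{\delta_k\delta_k^T}{\delta_k^T\gamma_k}+h_kz_2z_2^T=u_ku_k^T+h_{k+1}^{-1}u_{k+1}u_{k+1}^T=H_{k+1}-Q_k .$$

By (4.3) and (4.4), both $P_k$ and $Q_k$ have range $W_k$. They can therefore be written simultaneously as $P_k=\sum_{i\ge3}z_iz_i^T$ and $Q_k=\sum_{i\ge3}\xi_iz_iz_i^T$. Since $H_k=z_1z_1^T+z_2z_2^T+P_k$, this is (1.2). $\square$

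Our first application shows that every sufficiently slowly varying convergence curve occurs.

**Theorem 4.1**

Let $n\ge4$.

(i) For each $\Gamma>0$ there is an $\varepsilon\in(0,\frac12]$ with the following property. If $F_k>0$ and the numbers $\rho_k=F_k/F_{k+1}-1$ satisfy

$$0<\rho_k\le\Gamma,\qquad|\rho_{k+1}/\rho_k-1|\le\varepsilon\qquad(k\ge0),$$

then there is an exact run with $\|x_k\|^2=F_k$ for all $k$.

(ii) There are failing exact runs with $H_0$ arbitrarily close to $I$.

In these runs $H_{k+1}$ differs from a multiple of $H_k$ by a matrix of rank at most three.

*Proof*

First let $n=4$, and let $u_{-2}$ be a unit vector spanning $V_0$. By (4.3) we may take $q_k=u_{k-2}$ and $S_k=q_kq_k^T$ for all $k$.

Define $\eta_k>1$ by $\eta_k-1/\eta_k=\lambda_k$, with the convention $\lambda_{-1}=\lambda_0$. Take $h_0=\eta_0$ and

$$\sigma_k^2=1-\eta_k^{-2}=\lambda_k/\eta_k .$$

Then $h_k=\eta_{k-1}$ and $a_k=\eta_k/\eta_{k-1}$. On $W_k$ the matrix $P_k$ is the identity, and $Q_k=q_{k+1}q_{k+1}^T+a_{k+1}\ell_{k+1}\ell_{k+1}^T$. Using (4.4) and $\|\ell_{k+1}\|^2=1+\lambda_{k+1}$, we obtain

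$$\xi_3+\xi_4=1+a_{k+1}(1+\lambda_{k+1}),\qquad \xi_3\xi_4=\frac{a_{k+1}\lambda_{k+1}}{s_{k+1}},\qquad \xi_\pm=\eta_{k-1}(1\pm\sigma_k). \tag{4.6}$$

These expressions are continuous in $\lambda_{k-1},\lambda_k,\lambda_{k+1},s_{k+1}$. When all four arguments equal $s$, and $\eta-1/\eta=s$, they give

$$\xi_3\xi_4=1=\xi_-\xi_+,\qquad \xi_3+\xi_4=2+s<\eta+\frac1\eta+s=\xi_-+\xi_+ .$$

So (1.3) holds strictly. By compactness it continues to hold when the four arguments lie within some fixed distance of a common $s\in[1/(1+\Gamma),1]$. We have $s_k=1/(1+\rho_k)$ and $\lambda_k=s_{k+1}\rho_{k+1}/\rho_k$, so this is the case for all $k$ when $\varepsilon$ is small. This proves (i).

For (ii), take $\rho_k=\Gamma(1-\varepsilon)^k$. Then $\lim F_k>0$ and the step lengths in (4.2) are summable, so the run fails. As $\Gamma\to\infty$ we have $s_1\to0$ and $\lambda_0\to0$. Hence $h_0\to1$ and $\ell_0\to\hat x_1$, while $a_0=1$. By (4.5), $H_0\to I$.

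For $n>4$, append zero coordinates to $x_k$ and a diagonal block $\pi_kI$ to $H_k$. Here $\pi_0=1$, and $\pi_{k+1}/\pi_k$ is the factor $\xi_3$ of step $k$. All the additional factors equal $\xi_3$, so $H_{k+1}-\xi_3H_k$ has rank at most three. $\square$

**Note 4.1** For an explicit failing run, use this construction with $F_k=1+\beta(39/40)^k$, for any $\beta>0$. Then $b=h=8/5$ at every step, and $\xi_\pm=(8\pm\sqrt{39})/5$, or about $0.351$ and $2.849$. By (4.6), $\xi_3+\xi_4=119/40$ and $\xi_3\xi_4>39/40$. Both factors therefore lie between $3/8$ and $13/5$, so (1.3) holds.

**Note 4.2** Rank three cannot be lowered to two by taking the $\xi_i$ equal, since termination then follows from Theorem 5.1 of Hu and Storey (1991). Nor can the linear rate in Theorem 3.1(iii) be improved to a superlinear one. The run with $F_k=4^{-k}$ has $h-1/b=1/4$ and factors $(9\pm\sqrt{17})/8$, so it satisfies (1.4) with $\kappa=2$.

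We now show that the threshold in Theorem 3.1 is sharp. Both remaining constructions use the data

$$F_k=1+\beta\lambda^k,\qquad\sigma_k=\sigma,\qquad h_0=\lambda/\sigma^2, \tag{4.7}$$

where $\beta>0$ and $0<\lambda<1$. By (4.2) the iterates converge to a unit vector. At every step $\lambda_k=\lambda$ and

$$h-\frac1b=\lambda,\qquad \xi_\pm=\frac{\lambda(1\pm\sigma)}{\sigma^2},\qquad a_k=a=\frac{\sigma^4}{(1-\sigma^2)\lambda^2}. \tag{4.8}$$

Since $0<1-s_k<\beta$, the coefficients in (4.4) tend, uniformly in $k$ as $\beta\to0$, to those of

$$\bar\ell_{k+1}=q_{k+1}-\sqrt\lambda\,q_k .$$

Let $\bar Q_k=a\bar\ell_{k+1}\bar\ell_{k+1}^T+S_{k+1}$. In each construction there will be a basis of $W_k$ in which $P_k$, $S_{k+1}$, $q_k$ and $q_{k+1}$ have representations independent of $k$ and $\beta$. It is then enough to place the eigenvalues of $\bar Q_k-\xi P_k$ in the required open interval and to take $\beta$ small.

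**Theorem 4.2**

Let $n\ge5$, $\kappa<1$ and $K>2+\sqrt5$. There is a failing exact run in which every step satisfies (1.4) and $K_k^*\le K$.

*Proof*

As in Theorem 4.1, it is enough to treat $n=5$. In (4.7) take $\lambda=\sigma^2/\sqrt{1-\sigma^2}$, so that $a=1$ and $\xi_-\xi_+=1$. At $\sigma=\sigma_*$ this gives $\lambda^2=\sqrt5-2<1/4$. We can therefore choose $\sigma>\sigma_*$ with $\lambda\le1/2$ and $K^*\le K$. By (3.4),

$$\xi_-<\lambda<1/\lambda<\xi_+ .$$

Choose unit vectors $q_0,u_{-2}\in V_0$ with inner product $\sqrt\lambda$, and define

$$q_{k+1}=\sqrt\lambda\,(q_k+u_{k-1})-u_{k-2}. \tag{4.9}$$

Suppose that $q_k$ and $u_{k-2}$ are unit vectors in $V_k$ with inner product $\sqrt\lambda$. Then (4.9) defines a unit vector in $W_k$ that is orthogonal to $q_k$ and has inner product $\sqrt\lambda$ with $u_{k-1}$. By (4.3) the supposition holds at $k+1$, and so for all $k$.

For $\zeta>0$ take

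$$S_k=u_{k-2}u_{k-2}^T+\zeta^2q_kq_k^T .$$

In the basis $u_{k-1},u_{k-2},\zeta q_k$ of $W_k$, the matrix $P_k$ has coefficient matrix $I$. By (4.9), the vectors $\bar\ell_{k+1}$ and $\zeta q_{k+1}$ have coordinates $(\sqrt\lambda,-1,0)$ and $(\zeta\sqrt\lambda,-\zeta,\sqrt\lambda)$. As $\zeta\to0$, the coefficient matrix of $\bar Q_k$ therefore tends to

$$\begin{pmatrix}1+\lambda&-\sqrt\lambda&0\\-\sqrt\lambda&1&0\\0&0&\lambda\end{pmatrix}.$$

One eigenvalue is $\lambda$. The other two have product $1$ and sum $2+\lambda\le\lambda+1/\lambda$, so they lie in $[\lambda,1/\lambda]$. Choosing first $\zeta$ and then $\beta$ small places all the factors strictly between $\max\{\xi_-,\kappa\lambda\}$ and $\xi_+$. $\square$

**Corollary 4.1**

Let $n\ge5$, and consider exact runs on a strictly convex quadratic.

(i) Condition (1.4), imposed at every step, guarantees convergence to the minimizer if and only if $\kappa\ge1$.

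(ii) The condition $K_k^*\le K$, imposed at every step, guarantees it if and only if $K\le2+\sqrt5$.

*Proof*

Since $f(x_k)$ decreases, $\liminf\|g_k\|=0$ implies convergence to the minimizer. Apply Theorem 3.1, Corollary 3.1 and Theorem 4.2. $\square$

In higher dimensions the factors need hardly differ from one.

**Theorem 4.3**

Let $0<\varepsilon<1$ and $K>2+\sqrt5$. For every sufficiently large $n$ there are failing exact runs in which every step has $|\xi_i-1|\le\varepsilon$ for all $i$ and satisfies (1.4) with $\kappa=1-\varepsilon$. Either one of the following properties can be required in addition:

(a) $K_k^*=K$ for all $k$;

(b) $(1-\varepsilon)\hat H_{k+1}\le H_{k+1}\le(1+\varepsilon)\hat H_{k+1}$ in the semidefinite order for all $k$, where $\hat H_{k+1}$ is the BFGS update of $H_k$.

*Proof*

In (4.7) choose $\lambda$ with $\lambda^2>1/2$ and $[\lambda,1/\lambda]\subset(1-\varepsilon,1+\varepsilon)$. For (a) take $\sigma=(K-1)/(K+1)$, and for (b) take $\sigma^2=\lambda/(1+\lambda)$. In both cases $\sigma>\sigma_*$, so (4.8) gives

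$$\xi_-<\lambda,\qquad \xi_+>2\lambda>1/\lambda .$$

In case (b) we have $b=1$. The BFGS update is (1.2) with $h$ replaced by $bh$ and all $\xi_i=1$ (Hu and Storey, 1991, formula (4.6)). So (b) will follow from $|\xi_i-1|\le\varepsilon$, and so will (1.4), because $h-1/b=\lambda<1$. It remains to place the eigenvalues of $\bar Q_k-\xi P_k$ in an arbitrarily small neighbourhood of $[\lambda,1/\lambda]$.

Let $p=n-2$, let $u_{-p},\dots,u_{-2}$ be an orthonormal basis of $V_0$, and take $q_k=u_{k-p}$. By (4.3), the vectors $u_{k-p},\dots,u_{k-1}$ form an orthonormal basis of $W_k$, and all but the last span $V_k$. Let $v_1,\dots,v_p$ be the coordinates of $v\in W_k$ in this basis, and put $d_i=v_{i+1}-\sqrt\lambda\,v_i$. Define $S_k$ by

$$v^TS_kv=a\sum_{i=1}^{p-2}\lambda^id_i^2+\sum_{i=1}^{p-1}\lambda^{p-i}v_i^2 .$$

Then $v^TP_kv=X_1+X_2$, where

$$X_1=a\sum_{i=1}^{p-2}\lambda^id_i^2,\qquad X_2=\sum_{i=1}^{p}\lambda^{p-i}v_i^2 .$$

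The form $v^TS_{k+1}v$ is obtained from $v^TS_kv$ by replacing each $v_i$ by $v_{i+1}$, and $\bar\ell_{k+1}^Tv=d_1$. Therefore

$$v^T\bar Q_kv=\lambda^{-1}X_1+\lambda X_2+a\lambda^{p-2}d_{p-1}^2-\lambda^pv_1^2. \tag{4.10}$$

We show that the last two terms are $o(1)(X_1+X_2)$ as $p\to\infty$, uniformly in $v$. For the first of them this follows from $d_{p-1}^2\le2X_2$.

For the second, put $\tilde v_i=\lambda^{(1-i)/2}v_i$, so that

$$X_1=a\sum_{i=1}^{p-2}\lambda^{2i}(\tilde v_{i+1}-\tilde v_i)^2,\qquad X_2=\lambda^{p-1}\sum_{i=1}^p\tilde v_i^2 .$$

Let $j=\lfloor p/3\rfloor$. For $i\le j$ the Cauchy–Schwarz inequality gives

$$v_1^2\le2\tilde v_i^2+2(\tilde v_i-\tilde v_1)^2\le2\tilde v_i^2+\frac{2jX_1}{a\lambda^{2j}} .$$

Averaging over $i=1,\dots,j$, we obtain

$$\lambda^{p-1}v_1^2\le\frac2j\,X_2+\frac{2j}{a}\,\lambda^{p-1-2j}X_1,$$

and both coefficients tend to zero. By (4.10), all the eigenvalues lie in $[\lambda-o(1),\,1/\lambda+o(1)]$, as required. $\square$

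**Note 4.3** By (a), the threshold is sharp at each value of $\sigma$ at which it restricts the family. A bound $\xi_i\ge h\psi(\sigma)$ does not ensure convergence in all dimensions if $\psi(\sigma)<\sigma^2$ for even one $\sigma\in(\sigma_*,1)$.

## 5. Implementation

To impose (1.4), one only has to replace the interval $[\xi_-,\xi_+]$ by

$$\big[\max\{\xi_-,\ \kappa(h-1/b)\},\ \xi_+\big]. \tag{5.1}$$

For $\kappa\le2$ this interval is never empty, since $2\sigma^2\le1+\sigma$.

The algorithms LCHANG and SCAUP of Hu and Storey take each $\xi_i$ to be the point of $[\xi_-,\xi_+]$ nearest to a target value. Using (5.1) instead, with $1\le\kappa\le2$, costs a few scalar operations. It preserves optimal conditioning and their quadratic termination theorem. With exact searches it also brings both algorithms under Theorem 3.1.

When $\kappa>1$, the searches need not be exact.

**Theorem 5.1**

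Let $1<\kappa\le2$ and $\bar r=\sqrt{2^{-n-2}(1-1/\kappa)}$. Suppose that every step of a run satisfies (1.4) and

$$|g_{k+1}^T\delta_k|\le\bar r\,|g_k^T\delta_k| .$$

If $\gamma_k\to0$, then $\liminf\|g_k\|=0$.

The hypothesis $\gamma_k\to0$ holds if $f$ is convex and bounded below, $\nabla f$ is Lipschitz, and $f(x_{k+1})\le f(x_k)+\omega g_k^T\delta_k$ for a fixed $\omega>0$ and all $k$.

*Proof*

Since $\xi_i/h\ge\max\{1-\sigma,\sigma^2\}>1/3$, the numbers $\theta_i$ of Lemma 2.1 satisfy

$$\theta_i\le\theta=1/\kappa+3\bar r^2,\qquad\text{where}\quad 1-\theta\ge\tfrac{13}{16}(1-1/\kappa).$$

From $\sigma w=c(g+\tilde\gamma)$ we have $\|w\|^2/c^2=\|w\|^2+\|g+\tilde\gamma\|^2$. As $2\bar r^2\le\theta$, (2.2) gives

$$R_{k+1}\le\theta R_k+2\|\tilde\gamma_k\|^2+2\bar r^2\|g_k+\tilde\gamma_k\|^2. \tag{5.2}$$

Suppose that $\|g_k\|$ is bounded away from zero. Then $\|\tilde\gamma_k\|/\|g_k\|\to0$ and $\|g_{k+1}\|/\|g_k\|\to1$. So (5.2) implies

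$$\limsup\frac{R_k}{\|g_k\|^2}\le\frac{2\bar r^2}{1-\theta}<2^{-n}. \tag{5.3}$$

Also $c^2\|g+\tilde\gamma\|^2=\sigma^2\|w\|^2\le R$, so $c_k^2\le2^{-n}$ for all large $k$. For these $k$, (2.3) gives

$$\frac{\det A_{k+1}}{\det A_k}\ge4(1-2^{-n})^n\ge2 .$$

But by (5.3), $\operatorname{tr}A_k=O(\|g_k\|^2)=O(k^2)$, so $\det A_k$ grows at most polynomially. This contradiction proves the first assertion.

For the second, (3.1) with $x=x_k$ and $x'=x_{k+1}$ gives

$$\|\gamma_k\|^2\le-2L\,g_k^T\delta_k\le\frac{2L}{\omega}\big(f(x_k)-f(x_{k+1})\big),$$

and the right side is summable. $\square$

The tolerance $\bar r$ is much tighter than those used in practice. We make no claim for the usual Wolfe constants, and we have not tested (5.1) numerically. We also do not know the critical value of $\kappa$ for quadratics when $n=4$, or whether the factor $2^n$ in Theorem 3.1 is necessary.

The experiments of Hu and Storey suggested keeping the scaling factors near one. Theorem 4.3 shows that, when the $z_i$ are unrestricted, no fixed positive tolerance around one ensures convergence in all dimensions. For exact searches on the convex functions of Theorem 3.1, the lower bound $h-1/b$ does ensure it, and the upper limit $\xi_+$ can be left as it is.
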